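# Extremal energies of the Laplacian in convex domains: multiple and disconnected maximizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of the energy of a Poisson problem over the rearrangements of a positive step function. The maximizer is unique in a ball, while the classical examples of non-uniqueness are non-convex. We show that convexity of the domain guarantees neither uniqueness nor a connected optimal set. For a source with two values $\alpha>\beta>0$, in every dimension $N\ge 6$ and for every contrast $1<\alpha/\beta<(N-1)/2$, there are uniformly convex analytic domains with arbitrarily many global maximizers. There are others in which every optimal set has arbitrarily many components. With three values, uniqueness already fails in dimensions $3$, $4$ and $5$. We also disprove a conjecture of Mohammadi on the location of the maximizers.

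*Keywords:* Laplacian operator, Shape optimization, Rearrangement, Convex domain, Non-uniqueness

*MSC:* 49Q10, 35J25, 35R35

## 1. Introduction

In shape optimization for elliptic energies, a convex container is usually expected to give a unique optimal design of simple shape. This paper tests that expectation for the energy of the Dirichlet Laplacian.

Let $\Omega\subset\mathbb R^N$ be a bounded domain and let $u_f$ solve
$$-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
Given the class $\mathcal F$ of rearrangements of a positive step function, we study
$$\max_{f\in\mathcal F}\Psi(f),\qquad \Psi(f)=\int_\Omega fu_f .\tag{1.1}$$
In the basic case $f=\alpha\chi_D+\beta\chi_{\Omega\setminus D}$, with $\alpha>\beta>0$ and $|D|=A$. The set $D$ of a maximizer is called an *optimal set*, and $\alpha/\beta$ is the *contrast*. For $N=2$, $\Psi$ is the kinetic energy of an ideal fluid and the maximizers are steady vortices. For $N=3$ it is the electrostatic energy of a charge in a grounded cavity.

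The existence theory is due to Burton [2, 3]. The maximizer is unique in a ball, whereas dumbbells carry several configurations [3, 4]. Mohammadi [1] studied the two-valued problem in general domains. At low contrast he compared the optimal set with a superlevel set of the torsion function. At high contrast he computed it numerically, and he conjectured that maximizers lie as far as possible from the minimizer.

Several results point to uniqueness when $\Omega$ is convex. The torsion function, which governs low contrast, has convex superlevel sets [5]. The harmonic radius, which governs concentrated sources, is strictly concave [6]. For $N=2$ and $\beta=0$, small patches are unique [7]. In the same setting, Cao, Wang and Wang [8] proved finiteness for every area, and uniqueness for areas close to $|\Omega|$ in smooth convex domains. For the related composite membrane problem, uniqueness and convexity were conjectured in [9].

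Our main contribution is to show that both properties fail for (1.1). Let $N\ge6$, $1<\alpha/\beta<(N-1)/2$ and $k\in\mathbb N$. Theorem 4.1 gives a convex domain with $k$ pairwise disjoint optimal sets, and another in which every optimal set has at least $k$ components. The contrast may be arbitrarily close to $1$, and any given contrast is covered in high enough dimension. Theorem 5.1 gives two global maximizers in convex domains of dimensions $3$, $4$ and $5$, for sources with three values. To our knowledge, these are the first examples of non-uniqueness for (1.1) with a positive source in a convex domain.

Our domains are long tubes with ellipsoidal sections. In a nearly round section, the stronger source does best to shrink to the centre. Beyond a critical eccentricity it does better to form a clump. At distance $h$ past the threshold, the gain is of order $h^{(N-1)/(N-3)}$. For $N\ge6$ this exceeds the loss of order $h^2$ that convexity of the tube imposes.

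Long domains have produced counterexamples for semilinear equations before. Non-convex level sets in convex planar domains were found in [10, 11]. Stable solutions with many maxima were built in non-convex tubes in [12], and in convex domains of higher dimension in [13]. We borrow the idea of slowly varying sections from this literature. Those results do not give distinct maximizers in one rearrangement class, and in Theorem 4.1 both values of the source are prescribed. The compactness argument of Section 3 follows Lions [14].

## 2. Preliminaries

Two functions are rearrangements of each other when their superlevel sets have equal measures. We use the classes
$$\mathcal F=\{\beta+\gamma\chi_D+\mu\chi_{D'}:\ D'\subset D\subset\Omega,\ |D|=A,\ |D'|=A'\},\tag{2.1}$$
where $\beta,\gamma>0$, $\mu\ge0$ and $0\le A'<A<|\Omega|$. We put $\alpha=\beta+\gamma$, so that $\mu=0$ is the two-valued case. In all cases the optimal set of a maximizer is $D$.

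For a convex open set $U$ contained in a slab, $G_U$ denotes the Dirichlet Green operator and its kernel, and $w_U=G_U1$ is the torsion function. Set
$$\mathcal E^0_U(g)=\int gG_Ug=\sup_{v\in C_c^\infty(U)}\int\big(2gv-|\nabla v|^2\big),\qquad 
\mathcal E_U(g)=2\beta\int gw_U+\gamma\,\mathcal E^0_U(g).\tag{2.2}$$
We write $\mathcal E_U(S)$ for $\mathcal E_U(\chi_S)$. Note that $\Psi(\beta+\gamma g)=\Psi(\beta)+\gamma\mathcal E_\Omega(g)$.

The next two lemmas are standard.

**Lemma 2.1.** *Let $\mathcal K$ consist of the functions $f=\beta+\gamma g+\mu g'$ with $0\le g,g'\le1$, $\int g\le A$ and $\int g'\le A'$. Then $\Psi$ attains its maximum on $\mathcal K$. Every maximizer belongs to $\mathcal F$ and has $g=\chi_{\{u_f>t\}}$ for some $t>0$.*

*Proof.* The set $\mathcal K$ is weakly compact in $L^2$ and $\Psi$ is weakly continuous on it. Let $f$ be a maximizer. Since $f\ge\beta$, the function $u_f$ is positive and its level sets are null. Let $\tilde f\in\mathcal F$ be formed from the superlevel sets of $u_f$ of volumes $A$ and $A'$. By the bathtub principle, both terms on the right of
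$$\Psi(\tilde f)-\Psi(f)=2\int(\tilde f-f)u_f+\Psi(\tilde f-f)\tag{2.3}$$
are nonnegative. Hence both vanish. This gives $f=\tilde f$ and the form of $g$. ∎

We identify an optimal set with the open set $\{u_f>t\}$. By the lemma, every element of $\mathcal K$ is a competitor in (1.1). In particular, the two sets of a competitor need not be nested.

**Lemma 2.2.** *Let $U_n,U$ be convex open sets in a fixed slab. Suppose that, for large $n$, each compact subset of $U$ lies in $U_n$ and each compact set outside $\overline U$ misses $U_n$.*

*(i) If the $h_n$ are uniformly bounded, vanish outside $U_n$ and outside a fixed ball, and $h_n\rightharpoonup h$, then $\mathcal E^0_{U_n}(h_n)\to\mathcal E^0_U(h)$.*

*(ii) If the $U_n$ are uniformly bounded and $\mu_n\to\mu$, then optimal sets for $(U_n,\mu_n)$ have a subsequence converging in $L^1$ to an optimal set for $(U,\mu)$.*

*Proof.* The functions $G_{U_n}h_n$, extended by zero, are bounded in $H^1(\mathbb R^N)$. Any weak limit $v$ vanishes outside $U$ and solves $-\Delta v=h$ in $U$, so $v=G_Uh$. Rellich's theorem gives (i).

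For (ii), restrict any admissible pair $(g,g')$ from $U$ to $U_n$. By (i), a weak limit of maximizers then maximizes $\Psi$ on $\mathcal K$. By Lemma 2.1, the optimal sets converge weakly to a characteristic function, and hence strongly. ∎

We also use three classical facts.

- Among sets of given volume in $\mathbb R^d$, $d\ge 3$, balls maximize the Newtonian energy and the supremum of the Newtonian potential [15].
- Among subsets of a ball $B$ with given volume, the concentric ball maximizes $\mathcal E^0_B$ [16].
- Let $C_1,\dots,C_k$ be closed subsets of the simplex $\Sigma=\{p\in[0,1]^k:\sum p_j=1\}$. If every $p$ lies in some $C_j$ with $p_j>0$, then $\bigcap C_j\neq\emptyset$. This is the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [17].

## 3. Elongated Convex Domains

Let $d=N-1\ge2$. We write points as $X=(x,\xi)$, with $x\in\mathbb R$ and $\xi=(y,z)\in\mathbb R\times\mathbb R^{d-1}$.

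### 3.1. The sections

For $s\ge1$ consider the ellipsoid $E_s=\{y^2+|z|^2/s<1\}\subset\mathbb R^d$. Its torsion function is given by
$$2w_{E_s}=\nu-Q_\nu,\qquad \nu=\nu(s)=\frac{s}{s+d-1},\qquad Q_\nu=\nu y^2+\frac{1-\nu}{d-1}|z|^2.\tag{3.1}$$
Define the best energies per unit volume,
$$\Lambda(s)=\sup_{P\subset E_s,\ |P|>0}\frac{\mathcal E_{E_s}(P)}{|P|},\qquad 
\Lambda^0(s)=\sup_{P\subset E_s,\ |P|>0}\frac{\mathcal E^0_{E_s}(P)}{|P|}.$$
Testing with small balls at the origin for the lower bound, we get
$$\beta\nu\le\Lambda\le\beta\nu+\gamma\Lambda^0.\tag{3.2}$$
Both suprema increase with the domain, and a dilation by $r$ multiplies them by $r^2$. Since $E_s\subset E_{s'}\subset\sqrt{s'/s}\,E_s$ for $s<s'$, both are locally Lipschitz in $s$.

A *profile* on $[a,b]\subset[1,\infty)$ is a polynomial $R$ with $R(a)=R(b)=0$ and $R''<0$ on $[a,b]$. For $L\ge1$ put
$$\Omega_L=\Big\{(x,y,z):\ s=\frac xL\in(a,b),\quad y^2+\frac{|z|^2}{s}<R(s)\Big\}.\tag{3.3}$$
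The function $y^2+|z|^2/s-R(s)$ has positive definite Hessian. Thus $\Omega_L$ is bounded and convex, and its boundary is analytic with positive principal curvatures.

The section of $\Omega_L$ at $x=Ls$ is $K(s)=\sqrt{R(s)}\,E_s$. Its best energies per unit volume are
$$\lambda(s)=R(s)\Lambda(s),\qquad \lambda^0(s)=R(s)\Lambda^0(s).$$
We say that a set *lies over* $J\subset[a,b]$ if $x/L\in J$ at all its points.

In this section $R$ ranges over the convex hull $\mathcal P$ of finitely many profiles on one interval. Constants are independent of $L$ and of $R\in\mathcal P$. A subscript $L$ refers to $\Omega_L$.

The function $W(x,\xi)=w_{K(x/L)}(\xi)=\frac12\nu(s)\big(R(s)-y^2-|z|^2/s\big)$ vanishes on $\partial\Omega_L$, and $-\Delta W=1+O(L^{-2})$. Moreover, all the domains lie in a fixed slab. The maximum principle and comparison with the Green function of that slab give
$$|w_L-W|\le CL^{-2},\qquad G_L(X,X')\le C|X-X'|^{2-N}e^{-c|X-X'|}.\tag{3.4}$$

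**Lemma 3.1.** *(i) For every $S\subset\Omega_L$,*
$$\mathcal E_L(S)\le\int_S\lambda(x/L)\,dX+CL^{-2}|S|.$$

*(ii) Let $\eta>0$ and let $s_0$ range over a compact subset of $(a,b)$. There are $A_0,\delta>0$ with the following property. For each $A\ge A_0$ there is a bounded set $S$ of volume $A$ such that, for large $L$, every translate $S'=S+(x_0,0)$ with $|x_0/L-s_0|\le\delta$ lies in $\Omega_L$ and satisfies*
$$\mathcal E_L(S')\ge(\lambda(s_0)-\eta)A.$$

*Statements (i) and (ii) also hold for $\mathcal E^0_L$ and $\lambda^0$.*

*(iii) For each $\varepsilon>0$ there are $r,m>0$ such that $G_L\chi_D(X)\ge\varepsilon$ implies $|D\cap B_r(X)|\ge m$.*

*Proof.* (i) Drop $(\partial_xv)^2$ in (2.2), apply the definition of $\lambda$ on each section, and use (3.4).

(ii) Choose a compact set $P\subset K(s_0)$ and $v\in C_c^\infty(K(s_0))$ with
$$2\beta\int_Pw_{K(s_0)}+\gamma\Big(2\int_Pv-\int|\nabla v|^2\Big)>\Big(\lambda(s_0)-\frac\eta2\Big)|P|.$$
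Take $S=(0,l)\times P$ with $l=A/|P|$. In (2.2) use a translate of $\zeta(x)v(\xi)$, where $\zeta=1$ on $[0,l]$ and $\zeta$ is cut off over unit length at each end. The cutoff costs a constant independent of $l$. Replacing $w_{K(s_0)}$ by $w_L$ costs at most $(C\delta+o(1))A$. Both errors are below $\eta A/4$ when $\delta$ is small and $A$, and then $L$, are large. The same $P$ and $v$ serve for nearby $(s_0,R)$, so compactness gives uniformity.

Neither argument uses $\beta>0$, so both apply to $\mathcal E_L^0$.

(iii) By (3.4), $G_L\chi_D(X)\le C|D\cap B_r(X)|^{2/N}+Ce^{-cr/2}$. ∎

### 3.2. Optimal sets of fixed volume

Let $\ell(D)$ be the diameter of the projection of $D$ on the $x$-axis.

**Lemma 3.2.** *Assume $\Lambda>\beta\nu$ on $[a,b]$, and fix $A',\bar\mu\ge0$. For every sufficiently large $A$ there are $r,m,\ell_0>0$ such that, for large $L$, all $R\in\mathcal P$ and all $\mu\in[0,\bar\mu]$, every optimal set $D\subset\Omega_L$ has these properties:*

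*(i) $|D\cap B_r(X)|\ge m$ for all $X\in D$;*

*(ii) $\ell(D)\notin[\ell_0,\ell_0+3r]$;*

*(iii) if $\mu=0$, then $\ell(D)<\ell_0$.*

*Proof.* Let $f$ be a maximizer, and write $u=u_f$ and $D=\{u>t\}$.

*Step 1. The level $t$ lies above the background.* By the assumption and the compactness of $\mathcal P$, there is $\varepsilon>0$ such that
$$\max\lambda\ge\max(\beta\nu R)+8\varepsilon=2\beta\max W+8\varepsilon .$$
Put $Y=\{t<u<t+\varepsilon\}$ and $v=\min\{(u-t)_+,\varepsilon\}$. Then $\int|\nabla v|^2=\int fv\le(\alpha+\bar\mu)\varepsilon A$. The $L^1$ Poincaré inequality in a slab gives
$$\varepsilon(A-|Y|)\le\int v\le C\int_Y|\nabla v|\le C|Y|^{1/2}\big((\alpha+\bar\mu)\varepsilon A\big)^{1/2}.$$
Hence $|Y|\ge cA$, with $c$ independent of $A$ and $L$.

Lemma 3.1(ii) provides a set $S$ of fixed volume $A_0$ with $\mathcal E_L(S)\ge(\max\lambda-\varepsilon)A_0$. The number of its disjoint admissible translates tends to infinity with $L$, so we may assume $|S\cap D|=o(1)$. For large $A$, choose $Y'\subset Y$ with $|Y'|=A_0$.

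By (2.3), subtracting $\gamma\chi_{Y'}$ from $f$ lowers $\Psi$ by at most $2\gamma(t+\varepsilon)A_0$. The resulting function is still at least $\beta$. Adding $\gamma\chi_{S\setminus D}$ therefore raises $\Psi$ by at least $\gamma\mathcal E_L(S\setminus D)=\gamma\mathcal E_L(S)-o(1)$. The final function lies in $\mathcal K$, so $2(t+\varepsilon)\ge\max\lambda-2\varepsilon$ for large $L$. With (3.4), this yields
$$t\ge\beta\max w_L+\varepsilon .\tag{3.5}$$
On $D$ we now have $(\gamma+\bar\mu)G_L\chi_D\ge u-\beta w_L\ge\varepsilon$. Lemma 3.1(iii) proves (i).

*Step 2. Passing to a cylinder.* Choose a maximal family of points of $D$ whose $x$-coordinates are at least $2r$ apart. By (i) it has at most $A/m$ members. Intervals of length $4r$ centred at these coordinates cover the projection of $D$.

Set $\ell_0=5rA/m$. If $\ell(D)\ge\ell_0$, these intervals leave a gap of length at least $r$. By (i), $D$ has volume at least $m$ on each side of that gap.

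Since $\varepsilon<u\le(\alpha+\bar\mu)w_L$ on $D$, optimal sets lie over a fixed compact subset of $(a,b)$. Let $L_n\to\infty$, and translate $\Omega_{L_n}$ along the axis so that a chosen point of an optimal set has $x=0$. Along a subsequence, the domains converge as in Lemma 2.2 to a cylinder $Z=\mathbb R\times K$.

By Lemma 2.2(i) and (3.4), the quantity
$$V(h)=2\beta\int hw+\mathcal E^0(h),$$
which equals $\Psi(\beta+h)-\Psi(\beta)$ in $\Omega_{L_n}$, passes to the limit along bounded, weakly convergent sequences with uniformly bounded supports. In particular, any compactly supported admissible pair $(g,g')$ in $Z$ gives, by restriction, competitors whose values tend to $V_Z(\gamma g+\mu g')$.

*Step 3. There is no sequence of optimal sets with $L_n\to\infty$ and $\ell_0\le\ell(D_n)\le C$.* Otherwise, by Step 2, a weak limit $(g,g')$ maximizes $V_Z$ among compactly supported admissible pairs. Both functions vanish on a slab of width $r$, and $g$ has positive mass on both sides of it.

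Slide the right-hand part of the pair to the left by $r$. The pair remains admissible, and only the interaction between the two parts changes. If $p_\tau$ is the Dirichlet heat kernel of $K$, then
$$G_Z(X,X')=\int_0^\infty(4\pi\tau)^{-1/2}e^{-|x-x'|^2/4\tau}p_\tau(\xi,\xi')\,d\tau$$
is strictly decreasing in $|x-x'|$. The interaction therefore increases strictly, a contradiction. This proves (ii).

*Step 4. For $\mu=0$ there is no such sequence with $\ell(D_n)\to\infty$.* Otherwise, by the covering in Step 2, a subsequence splits into a fixed number $q\ge2$ of clusters. They have bounded diameters, volumes at least $m$, and mutual distances tending to infinity.

After translation, the clusters converge weakly to densities $g_i$ in cylinders $Z_i$. Their masses satisfy $A_i\ge m$ and $\sum A_i=A$. The interactions between clusters vanish in the limit by (3.4), so
$$\mathcal E_{L_n}(D_n)\to\sum_i\mathcal E_{Z_i}(g_i).$$

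Suppose that $\mathcal E_{Z_i}(g_i)/A_i$ is largest for $i=1$. Put $\tau=A/A_1>1$ and $\tilde g(x,\xi)=g_1(x/\tau,\xi)$, which has mass $A$. Let $v=G_{Z_1}g_1$ and test (2.2) with $v(x/\tau,\xi)$. This gives
$$\mathcal E_{Z_1}(\tilde g)\ge\tau\mathcal E_{Z_1}(g_1)+\gamma(\tau-\tau^{-1})\int(\partial_xv)^2>\sum_i\mathcal E_{Z_i}(g_i).$$
The inequality is strict because a nonzero function in $H^1(Z_1)$ must depend on $x$. By Step 2, this contradicts the optimality of $D_n$. Steps 3 and 4 together prove (iii). ∎

## 4. Low Contrast Regime

In this section $\mu=0$, so the source takes only the values $\alpha$ and $\beta$.

**Theorem 4.1.** *Let $N\ge6$, $1<\alpha/\beta<(N-1)/2$ and $k\in\mathbb N$.*

*(i) There are a bounded convex domain $\Omega\subset\mathbb R^N$ and $A\in(0,|\Omega|)$ for which (1.1) has at least $k$ global maximizers, with pairwise disjoint optimal sets.*

*(ii) There are a bounded convex domain $\Omega\subset\mathbb R^N$ and $A\in(0,|\Omega|)$ for which every optimal set has at least $k$ connected components.*

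*In both cases $\partial\Omega$ is analytic and has positive principal curvatures.*

*Proof.* The hypotheses say that $d\ge5$ and $0<\gamma/\beta<(d-2)/2$. The proof has six steps.

*Step 1. The critical ellipsoid.* Let $\Phi$ be the fundamental solution of $-\Delta$ in $\mathbb R^d$. For $0<\nu<1$ set
$$I(P)=\iint_{P\times P}\Phi(\xi-\xi'),\qquad \kappa(\nu)=\inf_P\frac{\int_PQ_\nu}{I(P)},$$
where $P$ ranges over bounded sets of positive measure. The quotient is invariant under dilations and affine in $\nu$. Hence $\kappa$ is concave and locally Lipschitz.

For $\nu=1/d$ we have $Q_\nu=|\xi|^2/d$. At fixed volume, a centred ball minimizes the numerator and maximizes the denominator. For the unit ball $B$,
$$\int_BQ_{1/d}=\frac{|B|}{d+2},\qquad I(B)=\frac{2|B|}{d^2-4}.$$
Thus $\kappa(1/d)=(d-2)/2>\gamma/\beta$.

The sets $\{|y|<\delta,\ |z|<1\}$ with $\delta<1$ give $\kappa(\nu)\le C\big(\delta+(1-\nu)/\delta\big)$. Hence $\kappa(\nu)\to0$ as $\nu\to1$, and there is $s_*>1$ with $\kappa(\nu(s_*))=\gamma/\beta$.

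Since $\kappa$ is concave and larger at $1/d$, its slopes to the right of $\nu(s_*)$ are negative and bounded away from zero. For $s=s_*+h$ with small $h>0$, it follows that
$$ch\le\gamma-\beta\kappa(\nu(s))\le Ch.\tag{4.1}$$

*Step 2. The gain past the threshold.* We claim that, for small $h>0$,
$$c\,h^{d/(d-2)}\le\Lambda(s)-\beta\nu(s)\le C\,h^{d/(d-2)}.\tag{4.2}$$
Write $G_{E_s}=\Phi-H$. By the maximum principle, $H\ge c$ on $E_s\times E_s$ and $H\le C$ on $B_{1/2}\times B_{1/2}$. Put $J(P)=\gamma I(P)-\beta\int_PQ_\nu$. By (3.1),
$$\Lambda(s)-\beta\nu=\sup_{P\subset E_s}\frac1{|P|}\Big(J(P)-\gamma\iint_{P\times P}H\Big).\tag{4.3}$$

By (4.1), $J(P)\le ChI(P)\le Ch|P|^{1+2/d}$. The quotient in (4.3) is therefore at most $Ch|P|^{2/d}-c|P|$. Maximizing over $|P|$ gives the upper bound.

For the lower bound, (4.1) provides a set $P$ with $|P|=1$ and $J(P)\ge\frac c2hI(P)$. In particular $\gamma I(P)\ge\beta\int_PQ_\nu$, and the last integral is bounded below because $|P|=1$. So $J(P)\ge c_1h$.

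Removing $P\setminus B_\varrho$ lowers $I$ by at most $C|P\setminus B_\varrho|$, since $\Phi*\chi_P\le C$. It lowers $\int_P Q_\nu$ by at least $c\varrho^2|P\setminus B_\varrho|$. For a fixed large $\varrho$, the set $P'=P\cap B_\varrho$ therefore still satisfies $J(P')\ge c_1h$.

For $\sigma\le1/(2\varrho)$, the set $\sigma P'$ has volume at most $\sigma^d$. Its bracket in (4.3) is at least $c_1h\sigma^{d+2}-C_1\sigma^{2d}$. Choosing $\sigma^{d-2}=c_1h/(2C_1)$ proves (4.2).

*Step 3. A concave function touching $1/\Lambda$ from below at $k$ points.* Let $T(h)$ be the tangent line at $h=0$ of the smooth function $1/(\beta\nu(s_*+h))$, and put
$$\varphi(h)=T(h)-h^2-\frac1{\Lambda(s_*+h)} .$$
Here we use $d\ge5$, which gives $1<d/(d-2)<2$. By (4.2), $\varphi(h)$ is comparable to $h^{d/(d-2)}$ on some interval $(0,\bar h]$ on which (4.2) holds. Thus $\varphi>0$ there, and
$$M(h)=4\sup_{0<h'\le2h}\frac{\varphi(h')}{h'}\to0\quad\text{as }h\to0.$$
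Choose successively $h_k>h_{k-1}>\dots>h_0>0$ such that
$$2h_k\le\bar h,\qquad 2h_{j-1}<h_j,\qquad kM(h_{j-1})h_j<\varphi(h_j).$$

We construct convex functions $\psi_0,\dots,\psi_k$ on $[0,\infty)$ with three properties:

- $0\le\psi_j(h)\le(j+1)M(h_j)h$;
- $\psi_j\ge\varphi$ on $[0,2h_j]$;
- $\psi_j=\varphi$ at $j$ or more points of $(0,\frac32h_j)$.

Start with $\psi_0=M(h_0)h$. Given $\psi_{j-1}$, set
$$\psi_j(h)=\psi_{j-1}(h)+M(h_j)(h-b_j)_+,$$
where $b_j$ is the largest number for which $\psi_j\ge\varphi$ on $[0,2h_j]$. The value $\frac32h_{j-1}$ is allowed, because $h-\frac32h_{j-1}\ge h/4$ for $h\ge2h_{j-1}$. No value $\ge h_j$ is allowed, because $\psi_{j-1}(h_j)<\varphi(h_j)$. Hence $\frac32h_{j-1}\le b_j<h_j$, and the old contact points persist.

By the maximality of $b_j$, there is a new contact point $h\in[b_j,2h_j]$. At this point $M(h_j)(h-b_j)\le\varphi(h)\le M(h_j)h/4$, so $h\le\frac43b_j<\frac32h_j$. This completes the induction.

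Define $\rho(s_*+h)=T(h)-h^2-\psi_k(h)$ for $0\le h\le2h_k$. Then $\rho(s)+s^2$ is concave and $\rho\le1/\Lambda$, with equality at interior points $s_1<\dots<s_k$.

*Step 4. The profiles.* By concavity, $\rho>0$ on an interval $[a,b]\subset(s_*,s_*+2h_k)$ whose interior contains all the $s_j$. By (4.2), $\Lambda>\beta\nu$ on $[a,b]$.

Replace $\rho$ by $\min\{\rho,M'(s-a)(b-s)\}$ with $M'$ large. This keeps the properties from Step 3 and gives $\rho(a)=\rho(b)=0$.

Choose disjoint closed intervals $J_j\subset(a,b)$ centred at the $s_j$. Choose smooth functions $\zeta_j\ge0$ supported in $J_j$, with $\zeta_j(s_j)>0$ and $\zeta_j''\le1$. Let $R_j$ be a Bernstein polynomial of high degree of $\rho+\zeta_j$ on $[a,b]$. Since $\rho+\zeta_j+s^2/2$ is concave, $R_j$ is a profile. It lies below $\rho+\zeta_j$ and approximates it uniformly.

For $p\in\Sigma$ put $R_p=\sum p_jR_j$ and $\lambda_p=R_p\Lambda$. If the degree is high enough, there is $\eta>0$ such that
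$$\lambda_p\le1\ \text{ outside }\bigcup_{p_j>0}J_j,\qquad\qquad \lambda_p(s_j)\ge1+4\eta\ \text{ if }p_j\ge1/k.\tag{4.4}$$

*Step 5. Proof of (i).* Apply Section 3 with $\mathcal P=\{R_p:p\in\Sigma\}$ and $A'=\bar\mu=0$. Fix $A$ large and then $L$ large. Let $J_j'$ be disjoint closed neighbourhoods of the $J_j$.

Every $p$ has a coordinate $p_j\ge1/k$. By (4.4) and Lemma 3.1(ii), an optimal set $D$ for the profile $R_p$ satisfies $\mathcal E_L(D)\ge(1+3\eta)A$. By Lemma 3.1(i), it contains a point where $\lambda_p(x/L)>1$. By (4.4), this point lies over some $J_j$ with $p_j>0$. Since $\ell(D)<\ell_0$ by Lemma 3.2(iii), all of $D$ lies over $J_j'$.

Let $C_j$ be the set of $p\in\Sigma$ for which some optimal set lies over $J'_j$. It is closed by Lemma 2.2(ii). We have just verified the covering hypothesis of the KKM lemma, so some $p$ belongs to every $C_j$. The corresponding domain has $k$ pairwise disjoint optimal sets.

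*Step 6. Proof of (ii).* Take $p=(1/k,\dots,1/k)$, let $2t=1+2\eta$, and let $L$ be large. Consider the penalized problem
$$\max\Big\{\mathcal E_L(g)-2t\int g:\ 0\le g\le1\Big\}.\tag{4.5}$$
As in Lemma 2.1, maximizers exist, and each has the form $\chi_D$ with $D=\{\beta w_L+\gamma G_L\chi_D>t\}$. Let $A<|\Omega_L|$ be the volume of one of them. Every optimal set of volume $A$ then solves (4.5). It therefore suffices to study an arbitrary solution $D$ of (4.5).

First, $D$ has points over each $J_j$, and in particular $A>0$. Otherwise, Lemma 3.1(ii) gives a set $S$ over $J_j$, disjoint from $D$, with $\mathcal E_L(S)>2t|S|$. Since $\mathcal E_L(D\cup S)\ge\mathcal E_L(D)+\mathcal E_L(S)$, adding $S$ would improve $D$.

Next, let $O$ be the open interval between $J_j$ and $J_{j+1}$, and let $S$ be the part of $D$ over $O$. Compare $D$ with $D\setminus S$. Lemma 3.1(i), (4.4) and the decay in (3.4) give
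$$(1+2\eta)|S|\le\mathcal E_L(S)+2\gamma\iint_{S\times(D\setminus S)}G_L\le(1+\eta)|S|+C.$$
Thus $|S|\le C/\eta$, uniformly in $L$.

Over $O$ we have $2\beta w_L\le\lambda_p+CL^{-2}\le1+\eta$, by (3.2) and (3.4). Hence $\gamma G_L\chi_D\ge\eta/2$ on $S$. If $D$ met every slab $\{x_0<x<x_0+1\}$ over $O$, Lemma 3.1(iii) would give $|S|\ge cL$. This is impossible for large $L$.

So $D$ misses a slab between each pair of consecutive intervals $J_j$, and it has at least $k$ components. ∎

## 5. High Contrast Regime

For $N\le5$ the gain used above is too weak. We obtain non-uniqueness in these dimensions by adding a third, higher value to the source. A weak core stays attached to the main body, while a strong core moves to a different section. The passage from one configuration to the other is necessarily a jump.

**Theorem 5.1.** *Let $N\in\{3,4,5\}$. There are a bounded convex domain $\Omega\subset\mathbb R^N$, with analytic boundary of positive principal curvatures, and a positive function with three values whose rearrangement class contains at least two global maximizers of $\Psi$.*

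*Proof.* Here $d\in\{2,3,4\}$. Take $\beta=1$ and $\gamma=(d-1)/2$.

*Step 1. The ratio $\Lambda/\Lambda^0$ is not constant.* In the unit ball $E_1$, a radial computation gives $e(\sigma)=\mathcal E^0_{E_1}(B_\sigma)/|B_\sigma|$ as listed below. Concentric balls are optimal, so $\Lambda^0(1)=\max_{0<\sigma\le1} e(\sigma)$.

| $d$ | $e(\sigma)$ | $\Lambda^0(1)$ | $\nu(1)/\Lambda^0(1)$ | $8/3+\gamma$ |
|---|---|---|---|---|
| 2 | $\sigma^2(\frac18+\frac12\log\frac1\sigma)$ | $1/(4\sqrt{\mathrm e})$ | $2\sqrt{\mathrm e}$ | $19/6$ |
| 3 | $\frac25\sigma^2-\frac13\sigma^3$ | $32/375$ | $125/32$ | $11/3$ |
| 4 | $\frac16\sigma^2-\frac18\sigma^4$ | $1/18$ | $9/2$ | $25/6$ |

The mean of $Q_\nu$ over $B_\sigma$ is $\sigma^2/(d+2)$, which is less than $\gamma e(\sigma)$ for small $\sigma$. Since $E_s\supset E_1$, this shows that $\Lambda(s)>\beta\nu(s)$ for all $s\ge1$. Thus Lemma 3.2 applies to every profile.

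In the interval $(-1,1)$, the set $(-\frac34,\frac34)$ has energy $\mathcal E^0$ equal to $3/8$ per unit length. As $s\to\infty$, the ellipsoids $E_s$ increase to the slab $\{|y|<1\}$. Take the product of this set with a large ball in $z$, and cut off as in Lemma 3.1(ii). This gives $\liminf_{s\to\infty}\Lambda^0(s)\ge3/8$. By (3.2) and the table,
$$\limsup_{s\to\infty}\frac{\Lambda(s)}{\Lambda^0(s)}\le\frac83+\gamma<\frac{\nu(1)}{\Lambda^0(1)}\le\frac{\Lambda(1)}{\Lambda^0(1)} .$$

*Step 2. The profile.* Since $\Lambda$ and $\Lambda^0$ are locally Lipschitz, there is $s_0>1$ at which both are differentiable and their logarithmic derivatives differ. Choose $q$ so that $q+(\log\Lambda)'(s_0)$ and $q+(\log\Lambda^0)'(s_0)$ have strictly opposite signs. Put
$$R(s)=1+q(s-s_0)-M(s-s_0)^2,$$
and let $a<b$ be its zeros. They tend to $s_0$ as $M\to\infty$.

The function $(1+q(s-s_0))\Lambda(s)$ majorizes $\lambda$ and has the same value and nonzero derivative at $s_0$. For large $M$, all maximum points of $\lambda$ therefore lie strictly on one side of $s_0$. In the same way, those of $\lambda^0$ lie strictly on the other side. Hence there is $\eta>0$ for which the compact sets
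$$\{\lambda\ge\max\lambda-3\eta\},\qquad\{\lambda^0\ge\max\lambda^0-3\eta\}\tag{5.1}$$
are disjoint.

*Step 3. A strong core separates.* For any two sets $D,D'\subset\Omega_L$ with $|D'|=A'$,
$$\Psi(\beta+\gamma\chi_D+\mu\chi_{D'})=\Psi(\beta)+\gamma\mathcal E_L(D)+\mu^2\mathcal E_L^0(D')+2\mu\int_{D'}(\beta w_L+\gamma G_L\chi_D).$$
The last term lies in $[0,C_0\mu A']$, where $C_0=2\alpha\sup_L\max w_L$.

Choose $A'$ so large that Lemma 3.1(ii) applies to $\mathcal E^0_L$ at a maximum point of $\lambda^0$, and put $\bar\mu=C_0/\eta$. Then choose $A>A'$ so large that $C_0\bar\mu A'\le\gamma\eta A$, that Lemma 3.2 applies, and that Lemma 3.1(ii) applies to $\mathcal E_L$ at a maximum point of $\lambda$.

Let $(D,D')$ belong to a maximizer for $\mu=\bar\mu$. Compare it with the two competitors obtained by replacing just one of $D$, $D'$ by the corresponding set from Lemma 3.1(ii). For large $L$ this gives
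$$\mathcal E_L(D)\ge(\max\lambda-2\eta)A,\qquad \mathcal E_L^0(D')\ge(\max\lambda^0-2\eta)A'.$$
Since $D'\subset D$, Lemma 3.1(i) shows that $D$ has points over both sets in (5.1). Thus $\ell(D)\ge cL$. Fix $L$ so large that Lemma 3.2 holds and $cL>\ell_0+3r$.

*Step 4. Coexistence.* Let $C_-$ be the set of $\mu\in[0,\bar\mu]$ for which some optimal set has $\ell(D)<\ell_0$. Define $C_+$ in the same way by the condition $\ell(D)>\ell_0+3r$. By Lemma 3.2, these sets cover $[0,\bar\mu]$, and $0\in C_-\setminus C_+$. By Step 3, $\bar\mu\in C_+$.

Suppose that the symmetric difference of two optimal sets has measure less than $m$. By Lemma 3.2(i), each lies within distance $r$ of the other, so their values of $\ell$ differ by at most $2r$. Together with Lemmas 2.2(ii) and 3.2(ii), this shows that $C_-$ and $C_+$ are closed.

Since $[0,\bar\mu]$ is connected, some $\mu>0$ belongs to both. For this $\mu$, the class (2.1) has two global maximizers with different optimal sets. ∎

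## 6. An Example

Theorem 3.1 of [1] states that, for fixed $\Omega$ and $A$ and sufficiently low contrast, the optimal set is exactly a superlevel set of $w_\Omega$. The last section of [1] conjectures that every local maximizer minimizes $\int f\hat f$ over $\mathcal F$, where $\hat f$ is the minimizer of $\Psi$. Ellipsoids show that the first description cannot be exact and that the conjecture is false, even in the plane.

**Proposition 6.1.** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be an ellipsoid that is not a ball, and let $\alpha>\beta>0$. No superlevel set of $w_\Omega$ with volume in $(0,|\Omega|)$ is optimal. If $A=|\Omega|/2$, no global maximizer minimizes $\int f\hat f$ over $\mathcal F$.*

*Proof.* Centre $\Omega$ at the origin, with semi-axes $a_i$ along the coordinate axes. Suppose that $D=\tau\Omega$, $0<\tau<1$, is the optimal set of $f$, and put $S=\Omega\setminus D$. The function $v=G_\Omega\chi_S=(\alpha w_\Omega-u_f)/\gamma$ is harmonic in $D$ and constant on $\partial D$. Hence it is constant in $D$.

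Let $\omega$ be the image on $\partial\Omega$ of the uniform probability measure on the unit sphere under $\operatorname{diag}(a_i)$. By Newton's theorem on ellipsoidal shells [18], the Newtonian potential $U_S$ of $S$ is constant in $D$, and the potential $U_\omega$ is constant in $\overline\Omega$.

The function $U_S-v$ is harmonic in $\Omega$ and constant in $D$, so it is constant in $\Omega$. Thus $U_S$ is constant on $\partial\Omega$. Outside $\Omega$, the harmonic function $U_S-|S|U_\omega$ is constant on the boundary, has zero flux and decays at infinity. It therefore vanishes there. Expanding at infinity, we obtain $\int_Sq=|S|\int q\,d\omega$ for $q=X_i^2-X_j^2$.

On the other hand, integration over homothetic shells gives
$$\int_Sq=\theta|S|\int q\,d\omega,\qquad\theta=\frac{\int_\tau^1\sigma^{N+1}d\sigma}{\int_\tau^1\sigma^{N-1}d\sigma}<1 .$$
So $0=\int q\,d\omega=(a_i^2-a_j^2)/N$ for all $i,j$, a contradiction.

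Now let $A=|\Omega|/2$. The only minimizer of $\int f\hat f$ over $\mathcal F$ is $f=\alpha+\beta-\hat f$. Suppose that it maximizes $\Psi$. Its optimal set $D$ is a superlevel set of $u_f$. It is also a superlevel set of $u_{\hat f}$, because $\hat f$ is a decreasing function of $u_{\hat f}$ [3]. Hence $D$ is a superlevel set of $u_f+u_{\hat f}=(\alpha+\beta)w_\Omega$, which we have just excluded. ∎

## 7. Conclusions

In every dimension $N\ge3$, the Poisson energy can have several global maximizers among the rearrangements of a positive function in a uniformly convex analytic domain. For $N\ge6$, two values of arbitrarily low contrast suffice, and neither the number of maximizers nor the number of components of an optimal set is bounded. In those dimensions, no threshold on the contrast can guarantee uniqueness for all convex domains and volumes.

Dimension six enters through the exponent in (4.2), and we have not shown that it is the smallest possible for two values. Uniqueness in convex domains is left undecided here for two-valued sources with $N\le5$, and for general positive sources in the plane. Our constructions need sections of different shapes, so they have no planar counterpart.

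## References

[1] S. A. Mohammadi, Extremal energies of Laplacian operator: Different configurations for steady vortices, arXiv:1601.01254.

[2] G. R. Burton, Rearrangements of functions, maximization of convex functionals, and vortex rings, Math. Ann. 276 (1987).

[3] G. R. Burton, Variational problems on classes of rearrangements and multiple configurations for steady vortices, Ann. Inst. H. Poincaré Anal. Non Linéaire 6 (1989).

[4] G. R. Burton, J. B. McLeod, Maximisation and minimisation on classes of rearrangements, Proc. Roy. Soc. Edinburgh Sect. A 119 (1991).

[5] A. U. Kennington, Power concavity and boundary value problems, Indiana Univ. Math. J. 34 (1985).

[6] P. Cardaliaguet, R. Tahraoui, On the strict concavity of the harmonic radius in dimension $N\ge3$, J. Math. Pures Appl. 81 (2002).

[7] D. Cao, Y. Guo, S. Peng, S. Yan, Local uniqueness for vortex patch problem in incompressible planar steady flow, J. Math. Pures Appl. 131 (2019).

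[8] D. Cao, G. Wang, Y. Wang, Boundary regularity, finiteness and stability of energy-maximizing vortex patches, arXiv:2611.19694.

[9] S. Chanillo, D. Grieser, M. Imai, K. Kurata, I. Ohnishi, Symmetry breaking and other phenomena in the optimization of eigenvalues for composite membranes, Comm. Math. Phys. 214 (2000).

[10] F. Hamel, N. Nadirashvili, Y. Sire, Convexity of level sets for elliptic problems in convex domains or convex rings: two counterexamples, Amer. J. Math. 138 (2016).

[11] Y. R.-Y. Zhang, Strictly stable solutions in uniformly convex planar domains may have nonconvex superlevel sets, arXiv:2607.06031.

[12] F. De Regibus, M. Grossi, On the number of critical points of stable solutions in bounded strip-like domains, arXiv:2101.12652.

[13] On the number of blow-up points of extremal solutions in convex domains, preprint, arXiv:2612.26789.

[14] P.-L. Lions, The concentration-compactness principle in the calculus of variations. The locally compact case, part 1, Ann. Inst. H. Poincaré Anal. Non Linéaire 1 (1984).

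[15] E. H. Lieb, M. Loss, Analysis, 2nd ed., Amer. Math. Soc., 2001.

[16] G. Talenti, Elliptic equations and rearrangements, Ann. Scuola Norm. Sup. Pisa Cl. Sci. 3 (1976).

[17] B. Knaster, C. Kuratowski, S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe, Fund. Math. 14 (1929).

[18] D. Khavinson, E. Lundberg, A tale of ellipsoids in potential theory, Notices Amer. Math. Soc. 61 (2014).
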